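# On a short proof of Hoeffding's inequality for martingales

Claude

*Autonomous unpublished manuscript*

**Abstract.** Van de Geer [5] established two exponential inequalities for martingales, one for conditionally sub-Gaussian increments and one, with Hoeffding's constant, for increments between predictable bounds. They rest on two different estimates of a moment generating function. We derive both from one inequality for real numbers, whose proof takes two lines. Hoeffding's constant is retained, and the sub-Gaussian exponent improves by a factor $16/3$. For the bounded case alone, the sign of one first derivative suffices. As applications, we recover the inequalities for bounded differences and for weighted sums.

## 1 Introduction

An exponential inequality for a martingale is usually proved in two steps: a bound for the conditional moment generating function of one increment, and a stopping argument. The second step is always the same, so the work lies in the first. This note simplifies the first step for the main result of van de Geer [5], which we recall in Theorem 1.1.

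Let $\mathcal F_0\subset\mathcal F_1\subset\cdots$ be a filtration, with $\mathcal F_0$ trivial, and write $\mathbf E_i=\mathbf E(\,\cdot\,|\mathcal F_i)$. A sequence is *predictable* if its $i$-th term is $\mathcal F_{i-1}$-measurable. Throughout, $X_i$ is real-valued and $\mathcal F_i$-measurable, with $\mathbf E_{i-1}|X_i|<\infty$ and $\mathbf E_{i-1}X_i=0$, and
$$S_n=\sum_{i=1}^n X_i .$$
Relations between random variables hold almost surely. Conditional expectations of nonnegative variables may be infinite, and $\exp[-\infty]=0$.

**Theorem 1.1.** ([5], Theorems 2.2 and 2.5.) *Let $a,b,c>0$.*

*(i) (Sub-Gaussian case.) Let $K_i>0$ be predictable, let $\psi(x)=\exp[x^2]-1$, and put $B_n^2=\sum_{i=1}^nK_i^2\big(1+\mathbf E_{i-1}\psi(|X_i|/K_i)\big)$. Then*
$$\mathbf P(S_n\ge a\text{ and }B_n^2\le b^2\text{ for some }n)\le\exp\Big[-\frac{a^2}{8b^2}\Big].$$

*(ii) (Hoeffding's inequality.) Let $L_i\le X_i\le U_i$, with $L_i<U_i$ predictable, and put $C_n^2=\sum_{i=1}^n(U_i-L_i)^2$. Then*
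$$\mathbf P(S_n\ge a\text{ and }C_n^2\le c^2\text{ for some }n)\le\exp\Big[-\frac{2a^2}{c^2}\Big].$$

In [5], the first step of each part is taken from earlier work. The two parts are treated separately because (i) does not yield the constant in (ii).

The first step of (ii) is Hoeffding's lemma, which has two standard proofs with the right constant. Hoeffding [6] uses convexity to pass to a two-point law, differentiates its cumulant generating function twice, bounds the result uniformly over the two-point laws, and applies Taylor's formula. The other proof (Boucheron, Lugosi and Massart [2], Lemma 2.2) differentiates twice under the expectation, identifies a variance under an exponentially tilted law, bounds this variance by means of the range, and again applies Taylor's formula. For martingales, it is carried out on conditional distributions. The first step of (i) is usually done by expanding in moments, or by separating small and large values of the argument.

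For the bounded case there is a shorter route. The function $(1+y+y^2/3)\exp[y^2/6-y]$ has derivative $(y^3/9)\exp[y^2/6-y]$, so it is smallest at $y=0$. Thus
$$\exp[y-y^2/6]\le 1+y+y^2/3,\qquad y\in\mathbf R. \tag{1.1}$$
If $|Y|\le r$, then, whatever the mean of $Y$,
$$\mathbf E\exp[Y]\le \exp\Big[\frac{r^2}{6}\Big]\Big(1+\mathbf EY+\frac{r^2}{3}\Big)\le\exp\Big[\mathbf EY+\frac{r^2}{2}\Big]. \tag{1.2}$$
Applied to a variable measured from the midpoint of its range, this is Hoeffding's lemma, with the exact constant because $\frac16+\frac13=\frac12$. There is no two-point reduction, change of measure, variance bound or second derivative. The expectation enters only through linearity and monotonicity, so the same line is valid for conditional expectations and predictable $r$.

Inequality (1.1) is due to Delyon ([3], Proposition 12), and was extended by Bercu and Touati ([1], Lemma A.1). They apply it to centered increments to obtain self-normalized bounds. Used in that way, it gives Hoeffding's constant for symmetric bounds, $L_i=-U_i$. The device of shifting an increment by a predictable amount, and removing the shift with $1+z\le\exp[z]$, occurs in the empirical Bernstein bound of Howard, Ramdas, McAuliffe and Sekhon [7]. The stopping argument is that of Ville [9] and Freedman [4], as in [5], and we do not change it.

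Our contribution is the combination (1.2), together with an extension of (1.1) that handles unbounded increments with hardly more effort. We are not aware of an earlier appearance of either. Section 2 uses this extension to prove both parts of Theorem 1.1 at once, without relying on any cited result. Section 3 treats weighted sums.

## 2 Hoeffding's inequality and its sub-Gaussian companion

**Lemma 2.1.** *For all real $x$ and $t$,*
$$\exp[2tx-t^2]\le 1+2tx+2t^2\exp[x^2-\tfrac32].$$

*Proof.* Call the left-hand side $f(t)$. Then $f(0)=1$, $f'(0)=2x$ and, since $z\le\exp[z-1]$,
$$f''(t)=4\big((x-t)^2-\tfrac12\big)f(t)\le4\exp[(x-t)^2-\tfrac32]\,f(t)=4\exp[x^2-\tfrac32].$$
The last expression is free of $t$, so Taylor's formula gives the claim. □

For $x^2=3/2$ and $y=2tx$, this is (1.1).

Now take any predictable real-valued centers $M_i$ and scales $K_i>0$, and put
$$R_i=\mathbf E_{i-1}\exp\Big[\frac{(X_i-M_i)^2}{K_i^2}-\frac32\Big],\qquad v_i=K_i^2\big(\tfrac12+R_i\big),\qquad V_n=\sum_{i=1}^nv_i .$$

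**Lemma 2.2.** *For $\beta>0$, the sequence $\xi_n=\exp[\beta S_n-\beta^2V_n/2]$, with $\xi_0=1$, is a supermartingale.*

*Proof.* Apply Lemma 2.1 with $x=(X_i-M_i)/K_i$ and $t=\beta K_i/2$. On the $\mathcal F_{i-1}$-measurable set $\{R_i<\infty\}$,
$$\mathbf E_{i-1}\exp[\beta X_i-\beta M_i-t^2]\le1-\beta M_i+2t^2R_i\le\exp[-\beta M_i+2t^2R_i].$$
The factor $\exp[-\beta M_i]$ cancels, leaving
$$\mathbf E_{i-1}\exp[\beta X_i]\le\exp[\beta^2v_i/2]. \tag{2.1}$$
On $\{R_i=\infty\}$ we have $\xi_i=0$. As $v_i$ is predictable, $\mathbf E_{i-1}\xi_i\le\xi_{i-1}$ in both cases. In particular, $\mathbf E\xi_i\le1$. □

**Theorem 2.3.** *For $a>0$ and $v>0$,*
$$\mathbf P(S_n\ge a\text{ and }V_n\le v\text{ for some }n)\le\exp\Big[-\frac{a^2}{2v}\Big].$$

*Proof.* Take $\beta=a/v$, and let $\sigma$ be the first $n$ with $S_n\ge a$ and $V_n\le v$ (infinite if there is none). On $\{\sigma<\infty\}$ we have $\xi_\sigma\ge\exp[a^2/(2v)]$. The stopped sequence $\xi_{\sigma\wedge n}$ is a nonnegative supermartingale, so
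$$\exp[a^2/(2v)]\,\mathbf P(\sigma\le n)\le\mathbf E\xi_{\sigma\wedge n}\le1 .$$
Let $n\to\infty$. □

The two parts of Theorem 1.1 correspond to two choices of center and scale.

*Proof of Theorem 1.1.* (i) Take $M_i=0$ and the given $K_i$. Write
$$Q_i=1+\mathbf E_{i-1}\psi(|X_i|/K_i)=\mathbf E_{i-1}\exp[X_i^2/K_i^2].$$
Since $Q_i\ge1$ and $R_i=e^{-3/2}Q_i\le Q_i/4$, we have $V_n\le\frac34B_n^2$. Theorem 2.3 with $v=\frac34b^2$ gives
$$\mathbf P(S_n\ge a\text{ and }B_n^2\le b^2\text{ for some }n)\le\exp\Big[-\frac{2a^2}{3b^2}\Big],$$
which is stronger than (i).

(ii) Take $M_i=(L_i+U_i)/2$ and $K_i^2=(U_i-L_i)^2/6$. Then $(X_i-M_i)^2/K_i^2\le3/2$, so $R_i\le1$ and $V_n\le C_n^2/4$. Apply Theorem 2.3 with $v=c^2/4$. □

If only (ii) is wanted, Lemma 2.1 and the quantities $K_i$, $R_i$ can be dropped. Use (1.2) for $\mathbf E_{i-1}$, with $Y=\beta(X_i-(L_i+U_i)/2)$ and $r=\beta(U_i-L_i)/2$. This gives (2.1) with $v_i=(U_i-L_i)^2/4$. The corresponding $\xi_n$ is therefore a supermartingale, and the stopping argument of Theorem 2.3 completes the proof.

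The passage from sums to general random variables is the usual one.

**Theorem 2.4.** (Bounded differences; [5], Theorem 2.6.) *Let $Z$ be integrable and $\mathcal F_n$-measurable, with $L_i\le\mathbf E_iZ\le U_i$ for $i\le n$, where $L_i<U_i$ are predictable. For $a,c>0$,*
$$\mathbf P\Big(Z-\mathbf EZ\ge a\text{ and }\sum_{i=1}^n(U_i-L_i)^2\le c^2\Big)\le\exp\Big[-\frac{2a^2}{c^2}\Big].$$

*Proof.* The martingale differences $X_i=\mathbf E_iZ-\mathbf E_{i-1}Z$ satisfy $S_n=Z-\mathbf EZ$ and vanish for $i>n$. For $i\le n$, they lie between the predictable bounds $L_i-\mathbf E_{i-1}Z$ and $U_i-\mathbf E_{i-1}Z$, which differ by $U_i-L_i$. Apply Theorem 1.1(ii). □

## 3 Application to weighted sums

The uniform inequality and the auto-regression rates in [5] use the martingale theory through Corollary 2.3 of that paper. We obtain that corollary with $2$ in place of $16$.

**Corollary 3.1.** *Let $W_i$ be martingale differences with $\mathbf E_{i-1}\psi(|W_i|/c)\le1$ for a constant $c>0$, and let $g_i$ be predictable. For $a,d>0$,*
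$$\mathbf P\Big(\sum_{i=1}^ng_iW_i\ge a\text{ and }\sum_{i=1}^ng_i^2\le d^2\text{ for some }n\Big)\le\exp\Big[-\frac{a^2}{2c^2d^2}\Big].$$

*Proof.* Let $\varepsilon>0$, and take $X_i=g_iW_i$, $M_i=0$ and $K_i^2=c^2(g_i^2+\varepsilon2^{-i})>0$. Then $X_i^2/K_i^2\le W_i^2/c^2$, so $R_i\le2e^{-3/2}<1/2$ and $V_n\le c^2(\sum_{i=1}^ng_i^2+\varepsilon)$. Apply Theorem 2.3 with $v=c^2(d^2+\varepsilon)$, and let $\varepsilon\downarrow0$. □

The constant here is not the best possible. The sharp moment generating function bound of Leskelä and Zhukov [8] replaces $2$ by $2\log2$, at the price of a much longer argument based on extremal distributions.

## Bibliography

[1] B. Bercu and T. Touati: New insights on concentration inequalities for self-normalized martingales. *Electronic Communications in Probability* **24** no. 63, 1–12, 2019.

[2] S. Boucheron, G. Lugosi and P. Massart: *Concentration Inequalities: A Nonasymptotic Theory of Independence.* Oxford University Press, Oxford, 2013.

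[3] B. Delyon: Exponential inequalities for sums of weakly dependent variables. *Electronic Journal of Probability* **14** 752–779, 2009.

[4] D. Freedman: On tail probabilities for martingales. *The Annals of Probability* **3** 100–118, 1975.

[5] S.A. van de Geer: On Hoeffding's inequality for dependent random variables. In H. Dehling, T. Mikosch and M. Sørensen (Eds.) *Empirical Process Techniques for Dependent Data* 161–169. Birkhäuser, Boston, 2002.

[6] W. Hoeffding: Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* **58** 13–30, 1963.

[7] S.R. Howard, A. Ramdas, J. McAuliffe and J. Sekhon: Time-uniform, nonparametric, nonasymptotic confidence sequences. *The Annals of Statistics* **49** 1055–1080, 2021.

[8] L. Leskelä and M. Zhukov: Sharp constants relating the sub-Gaussian norm and the sub-Gaussian parameter. Preprint, arXiv:2507.05928, 2025.

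[9] J. Ville: *Étude critique de la notion de collectif.* Gauthier-Villars, Paris, 1939.
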